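# A mass-counting proof of the optimal transport formulation of the semigeostrophic shallow water equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benamou, Cotter, Francis and Malamut obtain solutions of the semigeostrophic shallow water equations from a flow in geostrophic coordinates coupled to a dual transport problem. We give a short, self-contained proof of their theorem. A one-sided perturbation of the dual maximiser shows that the geostrophic measure is dominated by an image of the water mass. There is at most one unit of water, so the two measures are equal, and convexity of the potential follows from the same count. No duality theorem or existence theorem for optimal maps is used. We also give a direct proof of their convergence result for the entropic approximation, without its Lipschitz assumption.

## 1 Introduction

The semigeostrophic shallow water (SWSG) equations model a thin, rapidly rotating layer of fluid with a free surface. In the coordinates of Hoskins (1975) they become a transport equation for a measure $\sigma_t$, from which the water height is recovered by minimising an energy (Cullen and Purser, 1989; Cullen and Gangbo, 2001). Cullen and Feldman (2006) returned to physical space by composing the geostrophic flow with optimal transport (OT) maps, and Feldman and Tudorascu (2016) treated general initial data. Benamou, Cotter, Francis and Malamut (2025), hereafter BCFM, read the height from a maximiser of the dual problem. Their main theorem (Theorem 3 there and here) says that a solution of the resulting system solves the Lagrangian SWSG equations.

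BCFM deduce the theorem from their Proposition 2, which is quoted from the literature and carries the difficulty. It combines Fenchel–Rockafellar duality (Chizat, 2017; Sarrazin, 2020), the identification of the maximiser with Kantorovich potentials, and the theorem of Brenier (1991). The most direct earlier route that we know, and the closest to ours, is that of Jacobs, Kim and Tong (2020, Proposition 3.1); see also Jacobs, Lee and Léger (2020). They take $\sigma$ to be a density on the physical domain, reduce to $c$-concave potentials, and invoke the formula for the derivative of the $c$-transform that goes back to Gangbo (1994).

In this paper we use a one-sided version of Gangbo's perturbation. It needs no prior information about the potentials, and the derivative formula is replaced by a decreasing limit. The result is only an inequality. It is a continuous form of the marriage condition of Hall (1935), derived as in the dual update of the Hungarian method (Kuhn, 1955). Comparing total masses then gives both the transport property and the convexity of the potential. This works for singular $\sigma$ and in the presence of dry regions. The statements about the energy follow from the usual weak duality computation, with a square completed. Beyond integration theory we use only basic properties of convex functions, chiefly their differentiability almost everywhere.

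Section 2 contains the whole proof of the theorem. Section 3 is a supplement on the entropic approximation.

## 2 The SWSG equations and their OT formulation

### 2.1 Lagrangian SWSG equations and Hoskins' transform

Let $\Omega\subset\mathbb R^2$ be bounded and convex with non-empty interior. Periodic and unbounded domains are covered in Remark 3. We write $\mu$ for Lebesgue measure on $\Omega$ and $\|\cdot\|$ for the norm of $L^2(\mu)$. With $f$ the Coriolis parameter and $g$ gravity, set
$$
\kappa=\frac g{f^2},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad c(x,y)=\tfrac12|x-y|^2 .
$$
The height $h_t$ is a probability density on $\Omega$, and the geostrophic velocity is $U_{g,t}=(g/f)J\nabla h_t$. Particles are labelled by their initial positions. Their physical positions $\mathcal X_t$ and geostrophic positions $\mathcal Y_t$ obey
$$\partial_t\mathcal X_t=U_t(\mathcal X_t),\tag{2.1}$$
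$$\partial_t\mathcal Y_t=fJ(\mathcal Y_t-\mathcal X_t)=U_{g,t}(\mathcal X_t),\tag{2.2}$$
$$h_t\mu=(\mathcal X_t)_\#(h_0\mu),\tag{2.3}$$
$$\mathcal Y_t=\mathcal X_t+\kappa\nabla h_t(\mathcal X_t).\tag{2.4}$$
The last equation is Hoskins' transform. The full velocity $U_t$ occurs only in (2.1). As in BCFM (Remark 2), that equation defines the velocity along trajectories, so the equations to be verified are (2.2)–(2.4). We return to this point in Remark 1.

### 2.2 Energy and dual problem

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^2$ with finite second moment. For $\sigma\in\mathcal P_2$ and a probability density $k\in L^2(\mu)$, define
$$
\mathcal E_\sigma(k)=\inf_\gamma\int c\,d\gamma+\frac\kappa2\|k\|^2,\qquad \mathcal H(\sigma)=\inf_k\mathcal E_\sigma(k),
$$
where $\gamma$ ranges over the couplings of $k\mu$ and $\sigma$. Thus $\mathcal E_\sigma$ is the total energy divided by $f^2$.

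A pair $\varphi\in C(\Omega)\cap L^2(\mu)$, $\psi\in C(\mathbb R^2)\cap L^1(\sigma)$ is *admissible* if $\varphi(x)+\psi(y)\le c(x,y)$ everywhere. The dual problem is to maximise
$$
\mathcal D_\sigma(\varphi,\psi)=\int\psi\,d\sigma-\frac1{2\kappa}\|\varphi\|^2
$$
over admissible pairs. To each pair we attach
$$
h=-\varphi/\kappa,\qquad P(x)=\tfrac12|x|^2+\kappa h(x),\qquad Q(y)=\tfrac12|y|^2-\psi(y),\tag{2.5}
$$
and the slack in the constraint,
$$
\Delta(x,y)=c(x,y)-\varphi(x)-\psi(y)=P(x)+Q(y)-x\cdot y\ \ge 0 .
$$
We say that $x$ and $y$ are *in contact* if $\Delta(x,y)=0$. The Legendre transforms are $P^*(y)=\sup_{x\in\Omega}(x\cdot y-P(x))$ and $Q^*(x)=\sup_{y\in\mathbb R^2}(x\cdot y-Q(y))$.

### 2.3 From the dual problem to the Lagrangian system

The first proposition is the heart of the proof.

**Proposition 1.** *Let $(\varphi,\psi)$ maximise $\mathcal D_\sigma$. Then $h$ is a probability density, $P$ is convex, and $\sigma=(\nabla P)_\#(h\mu)$. Moreover, $x$ is in contact with $\nabla P(x)$ for $h\mu$-a.e. $x$.*

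*Proof.* Let $\zeta\in C(\Omega)\cap L^2(\mu)$ and $\eta\in C_b(\mathbb R^2)$ satisfy $\eta(y)-\zeta(x)\le n\Delta(x,y)$ everywhere, for some $n\ge1$. For $0<s\le 1/n$ the pair $(\varphi-s\zeta,\psi+s\eta)$ is admissible, and it changes $\mathcal D_\sigma$ by $s(\int\eta\,d\sigma-\int\zeta h\,d\mu)+O(s^2)$. Therefore
$$
\int\eta\,d\sigma\le\int\zeta h\,d\mu.\tag{2.6}
$$
The choice $\eta=0$, $\zeta=\max(-h,0)$ gives $h\ge0$. The choice $\eta=\zeta=-1$ gives $\int h\,d\mu\le1$.

Let $A\subset\Omega$ be the set of points in contact with some $y$; it is a countable union of relatively closed sets. The function $R=Q^*$ is convex, and
$$
z\cdot y-Q(y)\le R(z)\le P(z)\qquad(z\in\Omega),\tag{2.7}
$$
with equality throughout if $z$ is in contact with $y$. Since $R$ is differentiable a.e., almost every $x\in A$ is in contact with exactly one point, namely $\nabla R(x)$.

Now take a non-zero $\eta\in C_c(\mathbb R^2)$ with $\eta\ge0$, and apply (2.6) to the continuous function
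$$
\zeta_n(x)=\max_{y\in\operatorname{supp}\eta}\big(\eta(y)-n\Delta(x,y)\big)_+ .
$$
By compactness of $\operatorname{supp}\eta$, the sequence $\zeta_n(x)$ decreases to the largest value of $\eta$ at a point in contact with $x$, or to $0$ if $x\notin A$. In the limit, $\int\eta\,d\sigma\le\int_A\eta(\nabla R)\,h\,d\mu$. In other words,
$$
\sigma\le(\nabla R)_\#(\mathbf 1_A h\mu).\tag{2.8}
$$

The left side has mass one, and the right side has mass $\int_Ah\,d\mu\le\int h\,d\mu\le1$. So (2.8) is an equality, $\int h\,d\mu=1$, and $h=0$ a.e. outside $A$.

Thus $P=R$ on $A$ and $P=\frac12|x|^2$ a.e. outside $A$. As $P$ dominates both functions,
$$
P=\max\big(R,\tfrac12|x|^2\big)\quad\text{a.e.}
$$
By continuity this holds throughout the interior of $\Omega$, and $P$ is convex on $\Omega$. Finally, (2.7) gives $\nabla P=\nabla R$ a.e. on $A$, which proves the remaining claims. ∎

To bring in the energy, let $\gamma$ be a coupling of $k\mu$ and $\nu\in\mathcal P_2$, with $k\in L^2(\mu)$. For any admissible pair with $\psi\in L^1(\nu)$, we integrate $c=\Delta+\psi-\kappa h$ and complete the square:
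$$
\int c\,d\gamma+\frac\kappa2\|k\|^2=\mathcal D_\nu(\varphi,\psi)+\int\Delta\,d\gamma+\frac\kappa2\|k-h\|^2.\tag{2.9}
$$

**Proposition 2.** *Let $h\in C(\Omega)\cap L^2(\mu)$ be a probability density such that $P=\frac12|x|^2+\kappa h$ is convex and $\sigma=(\nabla P)_\#(h\mu)\in\mathcal P_2$. Define $(\varphi,\psi)$ by (2.5) with $Q=P^*$.*

*(i) The density $h$ is the unique minimiser of $\mathcal E_\sigma$, and $\mathcal H(\sigma)=\mathcal D_\sigma(\varphi,\psi)$.*

*(ii) The first variation of $\mathcal H$ is $\partial_\sigma\mathcal H(\sigma)=\psi$. That is, for every $\nu\in\mathcal P_2$,*
$$
\mathcal H\big((1-s)\sigma+s\nu\big)=\mathcal H(\sigma)+s\int\psi\,d(\nu-\sigma)+o(s)\qquad(s\downarrow0).
$$

*Proof.* We have $0\le\psi\le c(x_0,\cdot)+\kappa h(x_0)$ for any $x_0\in\Omega$. So $Q$ is a finite convex function, $\psi$ is integrable for every measure in $\mathcal P_2$, and the pair is admissible.

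(i) By (2.9), $\mathcal E_\sigma(k)\ge\mathcal D_\sigma(\varphi,\psi)+\frac\kappa2\|k-h\|^2$. Equality holds for $k=h$, because convexity of $P$ makes $\Delta$ vanish a.e. for the coupling $\gamma=(\mathrm{Id},\nabla P)_\#(h\mu)$.

(ii) Let $\gamma'$ couple $k\mu$ and $\nu$, for some $k\in L^2(\mu)$. We use (2.9) with an arbitrary coupling for a lower bound, and with $(1-s)\gamma+s\gamma'$ for an upper bound:
$$
0\le\mathcal H\big((1-s)\sigma+s\nu\big)-\mathcal H(\sigma)-s\int\psi\,d(\nu-\sigma)\le s\int\Delta\,d\gamma'+\frac{\kappa s^2}2\|k-h\|^2 .
$$
It remains to make $\int\Delta\,d\gamma'$ arbitrarily small. Enumerate the closed discs $B_j\subset\Omega$ with rational centre and positive rational radius, and let $m_j(y)$ be the mean of $\Delta(\cdot,y)$ over $B_j$. Then $m_1\in L^1(\nu)$ and $\inf_jm_j(y)=\inf_x\Delta(x,y)=0$. Couple each $y$ with the uniform distribution on the first disc attaining $\min_{j\le N}m_j(y)$. The resulting $k$ is bounded, and $\int\Delta\,d\gamma'=\int\min_{j\le N}m_j\,d\nu\to0$ as $N\to\infty$. ∎

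The theorem of BCFM now follows.

**Theorem 3 (OT SWSG).** *Let $h^{\rm in}\in C(\Omega)\cap L^2(\mu)$ be a probability density with $P^{\rm in}=\frac12|x|^2+\kappa h^{\rm in}$ convex, and let $\sigma_0=(\nabla P^{\rm in})_\#(h^{\rm in}\mu)$. Suppose that for $t\in[0,T]$ the Borel maps $\Phi_t$ and the pairs $(\varphi_t,\psi_t)$ solve*
$$
\begin{cases}
\partial_t\Phi_t=fJ\big(\Phi_t-\nabla Q_t(\Phi_t)\big),\qquad\Phi_0=\mathrm{Id},\qquad\sigma_t=(\Phi_t)_\#\sigma_0,\\[2pt]
(\varphi_t,\psi_t)\text{ maximises }\mathcal D_{\sigma_t},
\end{cases}\tag{2.10}
$$
*with $h_t,P_t,Q_t$ given by (2.5). It is understood that $\sigma_t\in\mathcal P_2$ and that $\nabla Q_t$ exists $\sigma_t$-a.e., so that the energy and the equation are defined. Put*
$$
\mathcal Y_t=\Phi_t\circ\nabla P^{\rm in},\qquad\mathcal X_t=\nabla Q_t(\mathcal Y_t).
$$
*Then $h_0=h^{\rm in}$, each $P_t$ is convex, and $h_t$ is the unique minimiser of $\mathcal E_{\sigma_t}$. Replacing $Q_t$ by $P_t^*$ changes neither $Q_t$ nor $\nabla Q_t$ outside a $\sigma_t$-null set. With this choice, the following hold for each $t$ and $h_0\mu$-a.e. particle.*

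*(i) $\mathcal X_0=\mathrm{Id}$, and $(\mathcal X_t,\mathcal Y_t,h_t)$ solves the Lagrangian SWSG system of Section 2.1.*

*(ii) $U_{g,t}(\mathcal X_t)=fJ\big(\nabla P_t(\mathcal X_t)-\mathcal X_t\big)$, and $P_t=Q_t^*$ on $\Omega$.*

*(iii) $\partial_t\mathcal Y_t=fJ\,\nabla\partial_\sigma\mathcal H(\sigma_t)(\mathcal Y_t)=fJ\,\nabla\psi_t(\mathcal Y_t)$.*

In (ii), BCFM print $\nabla P_t(\mathcal Y_t)$ and $P_t=Q_t$, which we read as misprints. We have also fixed the sign of $J$ to match geostrophic balance, and the factor $f^2$ in the energy to match the dual problem.

*Proof.* Fix $t$. By Proposition 1, $P_t$ is convex and $\sigma_t=(\nabla P_t)_\#(h_t\mu)$. For $h_t\mu$-a.e. $x$, the point $y=\nabla P_t(x)$ is in contact with $x$, and $Q_t$ is differentiable at $y$. The inequalities
$$
x\cdot z-P_t(x)\le P_t^*(z)\le Q_t(z)\qquad(z\in\mathbb R^2)
$$
are equalities at $z=y$. So $P_t^*$ and $Q_t$ agree at $y$, and both have gradient $x$ there. This justifies taking $Q_t=P_t^*$. It also gives $\nabla Q_t\circ\nabla P_t=\mathrm{Id}$ $h_t\mu$-a.e., and hence
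$$
(\nabla Q_t)_\#\sigma_t=h_t\mu,\qquad\nabla P_t\circ\nabla Q_t=\mathrm{Id}\quad\sigma_t\text{-a.e.}\tag{2.11}
$$

By Proposition 2(i), $h_t$ is the unique minimiser of $\mathcal E_{\sigma_t}$. The same proposition applies to $h^{\rm in}$, so $h_0=h^{\rm in}$ and $\mathcal X_0=\nabla Q_0\circ\nabla P_0=\mathrm{Id}$.

Since $\mathcal Y_t$ pushes $h_0\mu$ to $\sigma_t$, the first identity in (2.11) is (2.3). The second reads $\mathcal Y_t=\nabla P_t(\mathcal X_t)$, which is (2.4). Substituting in (2.10) gives
$$
\partial_t\mathcal Y_t=fJ(\mathcal Y_t-\mathcal X_t)=fJ\big(\nabla P_t(\mathcal X_t)-\mathcal X_t\big)=\frac gfJ\nabla h_t(\mathcal X_t).
$$
This is (2.2) and the formula in (ii). Also $Q_t^*=P_t^{**}=P_t$ on $\Omega$, since $P_t$ is convex and continuous. Lastly, $\mathcal Y_t-\mathcal X_t=\nabla\psi_t(\mathcal Y_t)$ by (2.5), and $\psi_t=\partial_\sigma\mathcal H(\sigma_t)$ by Proposition 2(ii). This is (iii). ∎

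**Remark 1.** As in BCFM, the theorem starts from a given solution of (2.10) and asserts no time regularity of $\mathcal X_t$. If $\Phi_t$ is injective, then $\mathcal X_t=\nabla Q_t\circ\Phi_t\circ\nabla P_0$ is injective off a null set. For differentiable trajectories, (2.1) then defines the field $U_t=(\partial_t\mathcal X_t)\circ\mathcal X_t^{-1}$. In general $\partial_t\mathcal X_t$ is a distribution in time. Differentiating (2.2) in that sense still gives the semigeostrophic momentum equation,
$$
\partial_t\big[U_{g,t}(\mathcal X_t)\big]+fJ\,\partial_t\mathcal X_t=fJ\,U_{g,t}(\mathcal X_t)=-g\nabla h_t(\mathcal X_t).
$$

**Remark 2.** The field $\nabla\psi_t$ in (iii) is also the gradient of the energy under displacements of $\sigma_t$, whether the height is held fixed or minimised out. Drop the index $t$, take $\xi\in L^2(\sigma;\mathbb R^2)$, and let $\nu_s=(\mathrm{Id}+s\xi)_\#\sigma$. Then
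$$
\int\psi\,d(\nu_s-\sigma)\le\mathcal H(\nu_s)-\mathcal H(\sigma)\le\mathcal E_{\nu_s}(h)-\mathcal E_\sigma(h)\le s\int\nabla\psi\cdot\xi\,d\sigma+\frac{s^2}2\int|\xi|^2d\sigma .
$$
The first inequality comes from (2.9), and the last from the coupling $(\nabla Q,\mathrm{Id}+s\xi)_\#\sigma$. The difference quotients of the convex function $Q$ are monotone in $s$. Dominated convergence therefore shows that the left side is also $s\int\nabla\psi\cdot\xi\,d\sigma+o(s)$.

**Remark 3.** If $\Omega$ is unbounded, replace $\zeta=-1$ in Proposition 1 by $-\chi$, where the cut-off $0\le\chi\le1$ increases to $1$. Once $h\ge0$ is known, we have $\Delta\ge c-\psi$, so $\zeta_n$ has bounded support. Nothing else changes.

For periodic or mixed boundary conditions, lift $\Omega$ to a plane or a strip. Take $\varphi,\psi,\zeta,\eta$ periodic, integrate over one period, and consider pairs $(x,y)$ up to a common translation by a period. The support of $\eta$ is now compact modulo periods. Since $\Delta\ge c-\psi$, only points $y$ within a fixed distance of $x$ contribute to $\zeta_n(x)$, which restores compactness. The maps $\nabla P,\nabla Q,\nabla R$ commute with translation by periods, and the proofs apply as written.

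## 3 Entropic SWSG approximation

Identity (2.9) also yields the convergence result of BCFM (Proposition 5). We need neither the estimate of Carlier et al. (2017) used there nor a Lipschitz transport map.

Let $\sigma\in\mathcal P_2$ and $\mu(\Omega)=1$. Either $\Omega$ is compact and convex with $\mu$ Lebesgue measure, or $\Omega$ is a finite set on which $\mu$ has positive weights. Let $(\varphi,\psi)$ maximise $\mathcal D_\sigma$. We may take $Q=P^*$, since this replacement preserves admissibility and cannot decrease $\psi$. Let $(\varphi_\varepsilon,\psi_\varepsilon)$ maximise the unconstrained functional
$$
\mathcal D_\sigma(\varphi_\varepsilon,\psi_\varepsilon)-\varepsilon\iint(\rho_\varepsilon-1)\,d\mu\,d\sigma,\qquad\rho_\varepsilon(x,y)=e^{(\varphi_\varepsilon(x)+\psi_\varepsilon(y)-c(x,y))/\varepsilon},
$$
and put $h_\varepsilon=-\varphi_\varepsilon/\kappa$. Stationarity says that $\gamma_\varepsilon=\rho_\varepsilon\,\mu\otimes\sigma$ has marginals $h_\varepsilon\mu$ and $\sigma$. As usual, $\psi_\varepsilon$ is fixed off the support of $\sigma$ by requiring
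$$
\int\rho_\varepsilon(x,y)\,d\mu(x)=1\quad\text{for all }y.\tag{3.1}
$$

**Proposition 4.** *Let $0<\varepsilon\le\frac12$ and $\delta_\varepsilon=\mathcal D_\sigma(\varphi_\varepsilon,\psi_\varepsilon)-\mathcal D_\sigma(\varphi,\psi)$.*

*(i) $0\le\delta_\varepsilon\le C\varepsilon\log(1/\varepsilon)$, where $C$ depends only on $\sigma,\mu,\kappa$.*

*(ii) $\|h_\varepsilon-h\|^2\le2\delta_\varepsilon/\kappa$.*

*(iii) If $\nabla\psi$ exists $\sigma$-a.e., then $\nabla\psi_\varepsilon\to\nabla\psi$ in $L^2(\sigma)$ as $\varepsilon\to0$.*

*Proof.* For the coupling $\gamma_\varepsilon$, the left side of (2.9) equals $\mathcal D_\sigma(\varphi_\varepsilon,\psi_\varepsilon)-\varepsilon\int\log\rho_\varepsilon\,d\gamma_\varepsilon$. The last integral is non-negative by Jensen's inequality, so
$$
\int\Delta\,d\gamma_\varepsilon+\frac\kappa2\|h_\varepsilon-h\|^2\le\delta_\varepsilon.\tag{3.2}
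$$
This gives (ii) and the lower bound in (i).

Suppose $\Omega$ is finite, with smallest weight $m$. By (3.1), $\rho_\varepsilon\le1/m$, so $(\varphi_\varepsilon,\psi_\varepsilon-\varepsilon\log(1/m))$ is admissible. Hence $\delta_\varepsilon\le\varepsilon\log(1/m)$.

In the Lebesgue case, write $x_u=(1-\varepsilon)x+\varepsilon u$ for $x,u\in\Omega$. Restricting (3.1) to $(1-\varepsilon)x+\varepsilon\Omega$ gives $\int\rho_\varepsilon(x_u,y)\,d\mu(u)\le\varepsilon^{-2}$. By Jensen's inequality and the convexity of $c$,
$$
\psi_\varepsilon(y)\le c(x,y)+\int\big[\varepsilon c(u,y)+\kappa h_\varepsilon(x_u)\big]d\mu(u)+2\varepsilon\log(1/\varepsilon).
$$
Integrate against the coupling $\gamma=(\mathrm{Id},\nabla P)_\#(h\mu)$ supplied by Proposition 1. The density $k$ of $x_u$ is an average of translates of $(1-\varepsilon)^{-2}h(\cdot/(1-\varepsilon))$, so $\|k\|\le\|h\|/(1-\varepsilon)$. Using $2\int h_\varepsilon k\,d\mu\le\|h_\varepsilon\|^2+\|k\|^2$, we obtain
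$$
\mathcal D_\sigma(\varphi_\varepsilon,\psi_\varepsilon)\le\int c\,d\gamma+\frac{\kappa\|h\|^2}{2(1-\varepsilon)^2}+\varepsilon\iint c\,d\mu\,d\sigma+2\varepsilon\log(1/\varepsilon).
$$
By (2.9), the right side is $\mathcal D_\sigma(\varphi,\psi)+2\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. This proves (i).

For (iii), differentiating (3.1) gives $\nabla\psi_\varepsilon(y)=y-\int x\,\rho_\varepsilon(x,y)\,d\mu(x)$. At each point $y$ where $Q$ is differentiable, set
$$
b_n(y)=\max_{x\in\Omega}\big(|x-\nabla Q(y)|^2-n\Delta(x,y)\big).
$$
Since $\Omega$ is compact and $Q=P^*$, such a $y$ is in contact with exactly one point, namely $\nabla Q(y)$. Hence $0\le b_n\le(\operatorname{diam}\Omega)^2$ and $b_n\downarrow0$. Jensen's inequality and (3.2) give
$$
\|\nabla\psi_\varepsilon-\nabla\psi\|_{L^2(\sigma)}^2\le\int|x-\nabla Q(y)|^2d\gamma_\varepsilon\le\int b_n\,d\sigma+n\delta_\varepsilon .
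$$
Let $\varepsilon\to0$, and then $n\to\infty$. ∎
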